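# The Limits of Compressible Dynamics: Exponential Width Lower Bounds for Adam in Deep Low-Rank Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent fits a rank-$r$ matrix with a wide deep factorization while using only $2r$ directions in each layer. Yaras, Wang, Balzano and Qu (2024) proved this, used it to replace the wide factorization by a narrow one, and carried the construction over to fine-tuning with Adam. We show that the theorem does not carry over to Adam, even approximately. At every depth, there is a rank-$r$ target for which Adam, started from vanishing orthogonal initialization, produces weights that need width of order $\delta^{-2(r-1)}$ for relative error $\delta$. The end-to-end product also obeys a power law. For $r\ge3$, both exponents are the worst possible for sums of signs of rank-$r$ gradients. At depth three, the obstruction also arises from Haar-random initialization and lasts until the target is fitted. The middle layer then becomes the matrix of the majority function, and relative error $c\,r^{-1/4}$ requires width $2^{\Omega(r)}$.

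## 1 Introduction

Wide and deep factorizations are effective at learning low-rank matrices, but they are expensive to train. Yaras et al. (2024) showed that for gradient descent (GD) much of this expense is avoidable. From any scaled orthogonal initialization, each layer splits into a moving $2r\times2r$ block and a multiple of the identity. A factorization of width $2r$ then reproduces the whole trajectory, with an error that vanishes with the initialization.

Their fine-tuning method, Deep LoRA, builds on this result but is trained with Adam. Their experiments, and those of Xu et al. (2026), suggest that Adam also moves mostly in a few directions. One might therefore hope for the same theorem with $2r$ replaced by a polynomial in $r$.

We show that no such theorem holds. With small steps, Adam follows the entrywise sign of the gradient, and the sign of a low-rank matrix can have a long spectral tail. A single step would contribute little. We prove that the tail can accumulate coherently over the course of training, so that it remains as the step size and the initialization tend to zero.

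**Contributions.**

- **A lower bound at every depth.** We compute the limiting Adam trajectory for an explicit rank-$r$ target, together with its exact rates of compression (Theorem 1). Proposition 2 gives matching upper bounds for sign updates with rank-$r$ gradients.
- **A lower bound from random initialization.** At depth three, the depth used in Deep LoRA, we identify the trained middle layer and show that compressing it takes exponential width (Theorem 3).

**Related works.** The closest results are the invariant-subspace theorems for GD of Yaras et al. (2023, 2024) and Kwon et al. (2024), and the extension to smooth two-layer networks by Xu et al. (2026). We know of no earlier lower bound on the width needed to compress an Adam trajectory. Appendix A credits the tools we use.

## 2 Warm-up Study: Deep Matrix Factorization with Adam

### 2.1 Basic Setup

Let $\Phi\in\mathbb R^{d\times d}$ have rank at most $r$. We train $W_1,\dots,W_L\in\mathbb R^{d\times d}$ on
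$$\ell=\tfrac12\|W_{L:1}-\Phi\|_F^2,\qquad W_{L:1}=W_L\cdots W_1 .$$

Adam (Kingma and Ba, 2015) treats each entry separately. If the entry has had gradients $g_0,\dots,g_t$, it is decreased by $(\eta/d)\,\varphi_t$, where
$$\varphi_t=\frac{m_t}{\sqrt{v_t}+\nu},\qquad m_t=\sum_{j=0}^tp_j\,g_{t-j},\qquad v_t=\sum_{j=0}^tq_j\,g_{t-j}^2 .$$
The weights $p_j\propto\beta_1^j$ and $q_j\propto\beta_2^j$ each sum to one, $\nu\ge0$ is the stabilizing constant, and $0/0=0$. We fix $\beta_1,\beta_2\ge0$ with either $\beta_1^2<\beta_2<1$ or $\beta_1=\beta_2=0$. The first case includes the usual defaults, and the second is sign descent when $\nu=0$. We call $\tau=\eta t$ the elapsed time.

We measure compressibility by
$$e_k(X)=\min_{\operatorname{rank}Y\le k}\|X-Y\|_F .$$
Any width-$k$ approximation of $X$ has error at least $e_k(X)$, even if its subspaces move during training or are chosen with hindsight.

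For GD with a small step size and initialization scales $\epsilon_l$, Theorem 2.1 and Proposition 2.2 of Yaras et al. (2024) give, for all $t$,
$$e_{2r}(W_l(t))\le\sqrt d\,\epsilon_l,\qquad e_{2r}(W_{L:1}(t))\le\sqrt d\,\textstyle\prod_l\epsilon_l. \tag{1}$$

### 2.2 Main Theorem

Partition the unit sphere of $\mathbb R^r$ into $d$ cells of equal measure whose diameters tend to zero as $d\to\infty$. Choose a point $x_i$ in each cell, and set
$$\Phi_{ij}=\frac rd\langle x_i,x_j\rangle .$$
Let $S$ be the integral operator with kernel $\operatorname{sign}\langle x,y\rangle$ under the uniform probability measure on the sphere. For operators, $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Put $\mu=\mathbb E|\langle x,y\rangle|$ and $\tau_*=2^{-1/L}/\mu$.

**Theorem 1.** *Fix $L,r\ge2$. Run Adam from $W_l(0)=\epsilon I$ for $T=\lfloor\tau_*/\eta\rfloor$ steps, where $\epsilon=o(d^{-1/2})$ and $\nu=o(\epsilon^{L-1}/d)$. Then*
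$$\lim_{\eta\to0}\ \limsup_{d\to\infty}\ \max_{l,\ t\le T}\Big\|W_l(t)-\frac{\eta t}{d}\operatorname{sign}(\Phi)\Big\|_F=0. \tag{2}$$
*In the same limit, the loss at step $T$ is below $30\%$ of its initial value, and for every $k\ge1$,*
$$\frac{e_k(W_l(T))}{\|W_l(T)\|_F}\to e_k(S)\asymp k^{-\frac1{2(r-1)}},\qquad
\frac{e_k(W_{L:1}(T))}{\|W_{L:1}(T)\|_F}\to\frac{e_k(S^L)}{\|S^L\|_F}\asymp k^{-\frac{L-1}2-\frac{L}{2(r-1)}}. \tag{3}$$
*The implied constants depend only on $r$ and $L$.*

We note three consequences.

- **The rank enters the exponent.** Relative error $\delta$ in a layer requires width of order $\delta^{-2(r-1)}$. For $r=8$ this is $\delta^{-14}$.
- **The product is affected too.** Both bounds in (1) tend to zero in this regime. Under Adam, no fixed width makes either error tend to zero, already for $r=2$.
- **Depth helps only the product.** The exponent for the product improves linearly in $L$, while the exponent for each layer does not depend on $L$.

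**A sketch of analysis.** As $d\to\infty$, the layers become a common rotation-invariant kernel. If this kernel is $\tau S$, the negative gradient is a positive multiple of $\langle x,y\rangle$ minus $\tau^{2L-1}S^{2L-1}$. The second term vanishes wherever the first does, and is pointwise smaller up to time $\tau_*$. The gradient therefore keeps its sign pattern. The full proof is in Appendix B.2.

### 2.3 How Much Compression Remains

**Proposition 2.** *Let $L\ge2$ and $\tau=\eta T$. The constants below do not depend on $d$, $\eta$, $T$ or $k$.*

*(a) Let $r\ge3$ and $D_l=\frac\eta d\sum_{t<T}\operatorname{sign}(G_{l,t})$, where the $G_{l,t}$ are arbitrary $d\times d$ matrices of rank at most $r$. Then*
$$e_k(D_l)\le C\tau\,k^{-\frac1{2(r-1)}},\qquad e_k(D_L\cdots D_1)\le C\tau^Lk^{-\frac{L-1}2-\frac L{2(r-1)}} .$$

*(b) Let $D_l=W_l(T)-W_l(0)$ for Adam on any loss. Then $e_k(D_L\cdots D_1)\le C\tau^Lk^{-(L-1)/2}$.*

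Part (a) covers the limiting trajectory in (2), so the exponents in (3) are the worst possible in this class. It also covers sign descent on the hidden layers of any linear network with $r$ outputs. It does not cover every square factorization, where the gradients can acquire higher rank.

Part (b) needs no assumption on the gradients. Letting $r$ grow in (3) shows that $(L-1)/2$ is the best exponent valid for all ranks.

## 3 Random Initialization and the End of Training

Theorem 1 uses a symmetric initialization and stops partway through training. Our second example has neither feature.

Let $L=3$, $d=rn$, and $\Phi=I_r\otimes\frac1n\mathbf 1\mathbf 1^\top$, which is a projection of rank $r$. Draw independent Haar orthogonal matrices $Q_1,Q_2,Q_3$, and set
$$W_1(0)=\epsilon Q_1,\qquad W_2(0)=\epsilon_2Q_2,\qquad W_3(0)=\epsilon Q_3 .$$
We take $\epsilon_2\ll\epsilon$. Unequal scales are allowed in (1).

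For odd $r$, let $\operatorname{Maj}(z)=\operatorname{sign}\sum_iz_i$ on $\{\pm1\}^r$. Let $M_r(k)^2$ be the sum of its squared Fourier coefficients after the $k$ largest in magnitude are deleted.

**Theorem 3.** *Fix an odd $r\ge7$ and $\xi\in(0,1)$. With probability tending to one as $d\to\infty$, the following holds. If $\epsilon$ and $\epsilon_2/\epsilon$ are small enough, and then $\eta$ and $\nu$ are small enough, Adam reaches a step $T$ at which*
$$\|W_{3:1}(T)-\Phi\|_F\le2\xi\|\Phi\|_F,\qquad
\left|\frac{e_k(W_2(T))}{\|W_2(T)\|_F}-M_r(k)\right|\le\xi\quad\text{for all }k .$$
*Moreover, with an absolute constant $c>0$:*

*(a) $M_r(k)^2\ge1-2/\pi-o(1)$ as $r\to\infty$ with $k=o(r^3)$;*

*(b) $M_r(k)\ge c\,m^{-1/4}$ for integers $1\le m\le r/3$ and $k\le\frac12\binom rm$.*

- **No polynomial width suffices.** For large $r$, width $2r$ misses about $36\%$ of the squared norm of the trained layer. A small fixed relative error $\delta$ requires width $r^{\Omega(\delta^{-4})}$. Relative error $c'r^{-1/4}$ requires width $2^{\Omega(r)}$.
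- **A plot of the spectrum can hide this.** The limiting layer has $r+1$ equal leading singular values, and all others are smaller by a factor of order $r$ or more. The layer looks low-rank, but its small singular values are numerous enough to carry a constant share of the norm.

**A sketch of analysis.** Each hidden unit has a label in $\mathbb R^r$, given by its average outer weights on the $r$ blocks. The labels are initially almost Gaussian. A reflection argument shows that nearly every label stays in its orthant and moves toward the corresponding corner of the cube. The weight between units with corners $z$ and $z'$ then grows with velocity $\operatorname{sign}\langle z,z'\rangle$ until the target is fitted. The full proof is in Appendix B.4.

## 4 Conclusion & Future Directions

Compression to width $2r$ depends on the optimizer as well as on the rank of the target. Under Adam, the layers can require width exponential in $r$, and the product can require width polynomial in the inverse accuracy.

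Our results are asymptotic, and they concern reproducing the wide trajectory. They do not say that a narrow model trains badly. In Theorem 3, for instance, the product stays close to rank $r$. Two cases remain open: Haar initialization with equal scales in all layers, and a stabilizing constant $\nu$ comparable to the gradient entries.

## Appendix A: Related Works

**Adam and sign descent.** The connection between the two is well known (Balles and Hennig, 2018), and Ma, Wu and E (2021) study the small-step limit. Yang and Littwin (2023) develop infinite-width limits for entrywise optimizers. Singh (2026) reports experiments in which coordinatewise optimizers do worse at low-rank recovery, and notes that the sign of a rank-one matrix has rank one.

**Spectra of threshold matrices.** The spectra we use are classical. For $S$, see Rubin (1999) and its use for neural networks by Bach (2017). For majority, see O'Donnell (2014). Klivans and Sherstov (2010) prove approximate-rank lower bounds for majority functions, and Siegel and Xu (2024) study the widths of classes built from threshold units. Our contribution is to prove that training produces these matrices.

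## Appendix B: Proofs

We identify a $d\times d$ matrix $X$ with its *kernel* $dX$. Matrix multiplication becomes averaging over the shared index, and $\|X\|_F$ is the root mean square of the kernel. Adam changes each entry of $K_l=dW_l$ by $-\eta\varphi_t$.

### B.1 Two Properties of Adam

**Lemma 4.** *There are $\Lambda\ge1$ and $C$, depending only on $\beta_1,\beta_2$, such that $|\varphi_t|\le\Lambda$ always. If $|g_{j+1}-g_j|\le\omega$ for all $j<t$ and $g_t\ne0$, then*
$$|\varphi_t-\operatorname{sign}g_t|\le C(\omega+\nu)/|g_t| .$$

*Proof.* The case $\beta_1=\beta_2=0$ is immediate. Otherwise $p_j\le\beta_1^j$ and $(1-\beta_2)\beta_2^j\le q_j\le\beta_2^j$. Cauchy–Schwarz gives $m_t^2\le v_t\sum_jp_j^2/q_j$, and the sum is bounded because $\beta_1^2<\beta_2$.

For the second claim, the triangle inequality gives
$$|m_t-g_t|\le\omega\sum_j jp_j,\qquad \big|\sqrt{v_t}-|g_t|\big|\le\omega\Big(\sum_j j^2q_j\Big)^{1/2}.$$
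Both are $O(\omega)$. This proves the claim when $(\omega+\nu)/|g_t|$ is small, and $|\varphi_t|\le\Lambda$ proves it otherwise. ∎

### B.2 Proof of Theorem 1

Here $c$ and $C$ depend only on $r,L,\beta_1,\beta_2$. A kernel is *zonal* if it depends only on $s=\langle x,y\rangle$. Zonal operators are symmetric, commute, and are closed under products. We use the same letter for an operator and its kernel, and powers are operator powers. The projection $P$ onto linear functions has kernel $rs$. For zonal $F$, we have $FP=\mathbb E[sF(s)]\,P$.

**Lemma 5.** *For $m\ge2$, $|S^m(s)|\le\mu^{m-2}|s|$. Also, $r\mu^2\ge2/\pi$.*

*Proof.* The random hyperplane identity gives $S^2(s)=\frac2\pi\arcsin s$, which settles $m=2$.

Suppose $|F(u)|\le A|u|$ for all $u$. For $w$ uniform on the sphere, let $u=\langle w,y\rangle$ and $\chi(u)=\mathbb E[\operatorname{sign}\langle x,w\rangle\mid u]$. Given $u$, the variable $\langle x,w\rangle$ is symmetric about $su$, so $su\,\chi(u)\ge0$. Hence
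$$|(SF)(s)|=|\mathbb E\,\chi(u)F(u)|\le A\,|\mathbb E\,\chi(u)u|=A\mu|s| .$$
Induction gives the first claim. For $g\sim N(0,I_r)$, we have $\sqrt{2/\pi}=\mathbb E|g_1|=\mu\,\mathbb E\|g\|\le\mu\sqrt r$, which gives the second. ∎

When every layer equals $\tau S$ and the target is $P$, each layer has negative gradient
$$H^\circ_\tau=(\tau\mu)^{L-1}P-\tau^{2L-1}S^{2L-1}.$$
Since $(\tau\mu)^L\le\frac12$ for $\tau\le\tau_*$, Lemma 5 gives
$$\operatorname{sign}(s)\,H_\tau^\circ(s)\ge(1-\pi/4)(\tau\mu)^{L-1}r|s|\qquad(0<\tau\le\tau_*). \tag{4}$$

**Step 1: the limit $d\to\infty$.** Define zonal kernels by $F_0=H_0=0$, $F_1=\eta S$, and, for $t\ge1$,
$$\lambda_t=\mathbb E[sF_t(s)],\qquad H_t=\lambda_t^{L-1}P-F_t^{2L-1},\qquad F_{t+1}=F_t+\eta\varphi_t .$$
Here $\varphi_t(s)$ is computed from $H_0(s),\dots,H_t(s)$ with $\nu=0$.

View matrix kernels as step functions on pairs of cells. This preserves products, norms and nonzero singular values. In $L^2$, we have $\Phi\to P$ and $\operatorname{sign}(\Phi)/d\to S$. We claim that, for fixed $\eta$, $W_l(t)\to F_t$ in $L^2$ for all $l$ and $t\le T$.

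The initialization has norm $\epsilon\sqrt d\to0$. The first gradient is $\epsilon^{2L-1}I-\epsilon^{L-1}\Phi$, which also tends to zero. Off the diagonal, the first step adds
$$\eta\,\frac{r\langle x_i,x_j\rangle}{r|\langle x_i,x_j\rangle|+\nu d\epsilon^{1-L}}$$
to the kernel, so $W_l(1)\to\eta S$.

Suppose the claim holds through step $t\ge1$. Then the negative gradients converge to $H_0,\dots,H_t$ in $L^2$. The update is bounded, and it is continuous in the gradients and $\nu$ wherever $v_t>0$. It therefore suffices to check that $v_t>0$ almost everywhere in the limit. If $\beta_2>0$, this follows from $H_1=H_\eta^\circ$ and (4). For sign descent, (4) gives $F_t=\eta tS$ and $H_t(s)\neq0$ for $s\ne0$, by induction. This proves the claim.

**Step 2: leaving the origin.** We show that $\lambda_t-\lambda_{t-1}\ge c_0\eta$ while $\eta t\le\tau_0$. Here $\lambda_0=0$, $c_0=(1-\beta_1)\mu/6$, and $\tau_0>0$ is a small constant.

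This holds for $t=1$. Suppose it holds through $t$. For $1\le j\le t$,
$$|F_j^{2L-1}|\le(\Lambda\eta j)^{2L-1}\le C\tau_0^L\lambda_j^{L-1}.$$
So for $|s|\ge s_0:=2C\tau_0^L$, the ratio $H_j(s)/(\lambda_j^{L-1}rs)$ lies in $[\frac12,\frac32]$. Since $\lambda_j$ increases and $p_0\ge1-\beta_1$, it follows that $\operatorname{sign}(s)\varphi_t(s)\ge(1-\beta_1)/3$ for these $s$. Thus
$$\lambda_{t+1}-\lambda_t=\eta\,\mathbb E[s\varphi_t(s)]\ge\eta\Big[\tfrac{1-\beta_1}3(\mu-s_0)-\Lambda s_0\Big]\ge c_0\eta$$
if $\tau_0$ is small.

**Step 3: the limit $\eta\to0$.** Write $\tau=\eta t$ and $\Delta_t=\mathbb E|F_t(s)-\tau\operatorname{sign}s|$. Every row and column of $F_t-\tau S$ has $L^1$ norm $\Delta_t$. Telescoping the power gives
$$|\lambda_t-\tau\mu|\le\Delta_t,\qquad\sup_s\big|F_t^{2L-1}-\tau^{2L-1}S^{2L-1}\big|\le C\tau^{2L-2}\Delta_t. \tag{5}$$

We claim that, for $0<\tau\le\tau_*$,
$$\operatorname{sign}(s)H_t(s)\ge c\,\tau^{L-1}\big(|s|-C\Delta_t\big). \tag{6}$$
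For $\tau$ below a small constant, Step 2 gives $\lambda_t\ge c_0\tau$. The term $\lambda_t^{L-1}r|s|$ is then at least twice $\tau^{2L-1}|S^{2L-1}(s)|$ by Lemma 5, and (5) gives (6). For larger $\tau$, (5) gives $|H_t-H_\tau^\circ|\le C\Delta_t$, and (6) follows from (4).

We also have $|H_{t+1}-H_t|\le C\eta$ and $\Pr(|s|\le w)\le Cw$. Apply the second part of Lemma 4 where $|s|\ge2C\Delta_t+\sqrt\eta$, and the first part elsewhere. This gives
$$\Delta_{t+1}\le(1+C\eta)\Delta_t+C\eta^{3/2}\tau^{1-L}.$$
For any $\zeta>0$, we have $\Delta_t\le C\zeta$ while $\tau\le\zeta$. Iterating from there gives $\limsup_{\eta\to0}\max_{t\le T}\Delta_t\le C\zeta$. Since $\zeta$ is arbitrary and the kernels are bounded, (2) follows.

**Step 4: the spectrum.** The operator $S$ vanishes on spherical harmonics of even degree. On odd degree $j$, it has an eigenvalue $\mu_j$ with $\mu_1=\mu$ and $|\mu_{j+2}/\mu_j|=j/(j+r)$ (Rubin, 1999). Thus $|\mu_j|\asymp j^{-r/2}$, with multiplicity of order $j^{r-2}$. The singular values therefore satisfy
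$$\sigma_k(S)\asymp k^{-p},\qquad p=\frac{r}{2(r-1)} .$$
Summing the tails of $\sigma_k^2$ and $\sigma_k^{2L}$ gives (3), since $e_k$ is $1$-Lipschitz and $\|S\|_F=1$.

Finally, $|\mu_j/\mu|\le\frac13$ for $j\ge3$, so
$$\|\tau_*^LS^L-P\|_F^2\le\frac r4+\frac1{36\mu^2}\le\Big(\frac14+\frac\pi{72}\Big)r<0.3\,\|P\|_F^2 .\qquad∎$$

### B.3 Proof of Proposition 2

We use the packing lemma (Haussler, 1995, in the form of Matoušek, 1999, Lemma 5.14). Suppose a set system on $d$ points induces at most $Am^b$ subsets on any $m$ points, where $b>1$. Then a subfamily whose pairwise symmetric differences exceed $h$, with $1\le h\le d$, has at most $C(A,b)(d/h)^b$ members.

(a) If $G$ has rank at most $r$, the rows of $\mathbf 1\{G>0\}$ are cut out by homogeneous halfspaces in $\mathbb R^r$. A central arrangement of $m$ hyperplanes has $O(m^{r-1})$ faces, so the lemma applies with $b=r-1$.

Replace each row by its nearest member of a maximal separated family. This leaves at most $k$ distinct rows and changes an $O(k^{-1/(r-1)})$ fraction of the entries. Doing the same for $\mathbf 1\{G<0\}$ shows that $X=\operatorname{sign}(G)/d$ satisfies $e_k(X)^2\le Ck^{-1/(r-1)}$. Since $k\sigma_{2k}(X)^2\le e_k(X)^2$, we obtain $\sigma_k(X)\le Ck^{-p}$.

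The sum of the $k$ largest singular values is a norm, and $p<1$ for $r\ge3$. Hence
$$k\sigma_k(D_l)\le C\tau\sum_{i\le k}i^{-p}\le C\tau k^{1-p}.$$
For the product, use $\sigma_{L(k-1)+1}(D_L\cdots D_1)\le\prod_l\sigma_k(D_l)$. Summing squares gives both bounds.

(b) Lemma 4 gives $\|D_l\|_F\le\Lambda\tau$, so $\sigma_k(D_l)\le\Lambda\tau/\sqrt k$. Apply the same product inequality and sum squares. ∎

### B.4 Proof of Theorem 3

**Sign flows.** A *sign flow* is a curve whose kernel entries are $\Lambda$-Lipschitz in time and have velocity $-\operatorname{sign}g$ whenever the corresponding gradient entry $g$ is nonzero. We do not assume uniqueness. A nonzero gradient entry keeps its sign in a neighborhood, so sign flows are preserved under locally uniform limits of the curve and of the gradient field.

On a bounded time interval, Adam's gradients change by $O(\eta)$ per step. By Lemma 4 and Arzelà–Ascoli, every sequence of Adam trajectories with $\eta,\nu\to0$ has a subsequence converging uniformly to a sign flow. It therefore suffices to prove the conclusions, with strict inequalities and at one fixed time, for every sign flow.

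**Labels.** Index the columns of $W_3$ by $x$ and the rows of $W_1$ by $y$. Let $A_x,B_y\in\mathbb R^r$ hold the averages of $K_3(\cdot,x)$ and $K_1(y,\cdot)$ over the $r$ blocks. For $j$ in block $i$, the gradient of $\langle\Phi,W_{3:1}\rangle$ has kernels
$$\operatorname{avg}_x K_2(x,y)A_{x,i},\qquad\tfrac1r\langle A_x,B_y\rangle,\qquad\operatorname{avg}_yK_2(x,y)B_{y,i} \tag{7}$$
at the entries $K_1(y,j)$, $K_2(x,y)$ and $K_3(j,x)$, respectively.

Initially $A_x=\sigma a_x$ and $B_y=\sigma b_y$, where $\sigma=\epsilon\sqrt r$. The $a_x$ and $b_y$ are the rows of two independent uniform $d\times r$ orthonormal frames, multiplied by $\sqrt d$. Each scaled frame has the law of $G(G^\top G/d)^{-1/2}$ with $G$ Gaussian. So both empirical distributions converge in probability to $N(0,I_r)$, and both have second moment $r$.

Divide the weights and the time by $\sigma$, and let $\epsilon$ and $\epsilon_2/\epsilon$ tend to zero. Every limit is a sign flow whose negative gradient is exactly (7), with initial labels $a_x,b_y$ and with $K_2(0)=0$. Call these *early flows*.

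Fix a small $\gamma>0$ and put $R=\log(1/\gamma)$. Call a unit *good* if every coordinate of its initial label has magnitude in $[\gamma,R]$, and at least three have magnitude at least $\gamma^{1/4}$. Call it *bad* otherwise.

**Lemma 6.** *If $\gamma$ is small enough, the following holds with probability tending to one. In every early flow, up to time $R^2$, each outer weight in block $i$ of a good unit with initial label $a$ has velocity $\operatorname{sign}a_i$.*

*Proof.* Write $a[s]=a+s\operatorname{sign}a$ for the predicted label at time $s$, and let $g\sim N(0,I_r)$. Constants depend on $r$ and $\Lambda$, and $\tilde O$ also hides fixed powers of $R$.

Below we replace empirical averages by Gaussian expectations at a cost of $o(1)$ as $d\to\infty$. This is uniform over good labels and times up to $R^2$. Indeed, these parameters form a compact set and the integrands grow at most linearly. For each parameter value, the integrands are also jointly continuous outside a Gaussian-null set.

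*The predicted gradient.* Fix a good label $a$, a coordinate $i$, and times $s\le u\le R^2$. Put $Y=\sum_{j\ne i}a_j[s]g_j[s]$. Pairing $g$ with its reflection in coordinate $i$ gives
$$\psi(s,u):=\operatorname{sign}(a_i)\,\mathbb E\big[\operatorname{sign}\langle a[s],g[s]\rangle\,g_i[u]\big]=\mathbb E\Big[|g_i[u]|\,\mathbf 1\{|Y|<|a_i[s]g_i[s]|\}\Big]\ge0 .$$

Now suppose $s\le\gamma^{1/3}$. Choose $j\ne i$ with $|a_j|$ largest, and write $Y/a_j[s]=g_j[s]+Z$. The coefficients in $Z$ have magnitude at most one, and one of them has magnitude at least $\gamma^{1/4}/(2R)$. Each coordinate of $g[s]$ has bounded density. Hence $s\le|Z|\le C$ with probability at least $\frac12$.

On $\{s\le|\cdot|\le C+1\}$, the density of $g_j[s]$ is bounded below. It follows that $\Pr(|Y|<|a_i[s]|)\ge c(\gamma+s)/R$. Restricting also to $|g_i|\ge1$ gives $\psi(s,u)\ge c(\gamma+s)/R$. Using $\psi\ge0$ for larger $s$, we conclude that
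$$\frac1u\int_0^u\psi(s,u)\,ds\ \ge\ \begin{cases}c\gamma/R,&0<u\le\gamma^{3/4},\\ c\gamma^{3/4}/R^3,&\gamma^{3/4}\le u\le R^2 .\end{cases} \tag{8}$$

*The effect of bad units.* Suppose all good units move as predicted up to time $u>0$, and let $x$ be good with label $a$. We compare the true and predicted gradients,
$$\frac1u\operatorname{avg}_yK_2(x,y)B_{y,i}\qquad\text{and}\qquad\frac1u\int_0^u\operatorname{avg}_y\operatorname{sign}\langle a[s],b_y[s]\rangle\,b_{y,i}[u]\,ds .$$
Good units $y$ contribute equally to both. Indeed, since $r$ is odd, $\langle a[s],b_y[s]\rangle$ is a nonzero quadratic in $s$ and vanishes at most twice.

A bad unit contributes an error of at most $C(\|b_y\|+u)$. The total error is thus $\tilde O(\gamma)+o(1)$, which is smaller than (8) when $u\ge\gamma^{3/4}$.

For $u\le\gamma^{3/4}$, split the bad labels $b$ into three classes.

1. Some coordinate exceeds $R$ in magnitude, or fewer than three reach $\gamma^{1/4}$. These contribute $\tilde O(\gamma^{(r-2)/4})=\tilde O(\gamma^{5/4})$. Every other bad label has some $|b_j|<\gamma$.
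2. Among the rest, $|\langle a,b\rangle|>CR\gamma^{3/4}$. The true and predicted inner products then keep their initial sign up to time $u$. Each such unit contributes $O(u)$, for a total of $O(\gamma^{7/4})$.
3. Among the rest, $|\langle a,b\rangle|\le CR\gamma^{3/4}$. Condition on the small coordinate $b_j$. Some other coordinate of $a$ has magnitude at least $\gamma^{1/4}$, so this class contributes $\tilde O(\gamma\cdot\gamma^{1/2})$.

The total error is $\tilde O(\gamma^{5/4})+o(1)$, again smaller than (8). So at time $u$ the true gradient is nonzero and has the predicted sign. The same argument applies to good units $y$. The predicted motion therefore continues past $u$.

*The start.* Almost surely all $\langle a_x,b_y\rangle$ are nonzero, so $K_2(x,y)=u\operatorname{sign}\langle a_x,b_y\rangle$ for small $u$. As $u\downarrow0$, the true gradient above, multiplied by $\operatorname{sign}a_i$, tends to $\psi(0,0)+o(1)>0$. The predicted motion thus holds on an initial interval, and hence up to time $R^2$. ∎

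**Completing the fit.** Let $\kappa=\mathbb E[z_1\operatorname{Maj}(z)]>0$, and define $\tau_\xi$ by $\kappa\tau_\xi^3=(1-\xi)r$. Write $z_x=\operatorname{sign}a_x$ and $z'_y=\operatorname{sign}b_y$. Choose parameters in this order: $\theta$ small in terms of $r,\xi,\Lambda$; then $\gamma$ small; then $d$ large; then $\epsilon$ and $\epsilon_2/\epsilon$ small. Constants with subscript $d$ may depend on $d$ and $\gamma$.

We return to the original scale. For good $x,y$ and $j$ in block $i$, consider the conditions
$$\begin{gathered}
\|A_x-\tau z_x\|_\infty,\quad\|B_y-\tau z_y'\|_\infty,\quad|K_2(x,y)-\tau\operatorname{sign}\langle z_x,z'_y\rangle|\ \le\ \theta\tau,\\
|K_3(j,x)-\tau z_{x,i}|,\quad|K_1(y,j)-\tau z'_{y,i}|\ \le\ C_d\,\epsilon .
\end{gathered} \tag{9}$$

These hold at $\tau=\sigma R^2$. For good labels and $s\ge3rR$, the product $\langle a_x[s],b_y[s]\rangle$ has the sign of $\langle z_x,z'_y\rangle$. By Lemma 6, every early flow satisfies the first line at time $R^2$ with $6r/R<\theta$ in place of $\theta$. Compactness transfers this to the true sign flows. The second line holds because all its terms are $O_d(\epsilon)$.

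For all $\tau\ge\sigma R^2$, the speed limit $\Lambda$ and our choice of parameters also give the following.

- The bad units form at most a $\theta$ fraction, and contribute at most $\theta\tau$ to $\operatorname{avg}_x\|A_x\|$ and $\operatorname{avg}_y\|B_y\|$.
- The empirical laws of $z_x$ and $z_y'$ are within $\theta$ of uniform in total variation.
- $|K_2|\le(\Lambda+1)\tau$, and $|K_1|,|K_3|\le\Lambda\tau+d\epsilon$.

For uniform $z'$, we have $\mathbb E[\operatorname{sign}\langle z,z'\rangle\,z'_i]=\kappa z_i$. So whenever (9) holds and $\tau\le\tau_\xi$, the negative gradient kernels of $\ell$ at the entries $K_1(y,j)$, $K_2(x,y)$ and $K_3(j,x)$ of good units equal
$$\tau^2\Big(1-\frac{\kappa\tau^3}r\Big)\cdot\Big(\kappa z'_{y,i},\ \ \frac{\langle z_x,z'_y\rangle}r,\ \ \kappa z_{x,i}\Big)+O(\theta\tau^2)+O_d(\epsilon\tau^2). \tag{10}$$
To check the errors, note that the part (7) involves only the labels and $K_2$, and has error $O(\theta\tau^2)$. The remaining part is an average of products of five kernel entries. Since $\epsilon\le\tau$, its error is $O(\theta\tau^5)+O_d(\epsilon\tau^4)$.

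Each main term in (10) has magnitude at least $\xi\tau^2\min(\kappa,1/r)$, so it determines the sign. The three velocities are therefore $z'_{y,i}$, $\operatorname{sign}\langle z_x,z_y'\rangle$ and $z_{x,i}$. These keep every left side of (9) constant, so (9) persists until $\tau_\xi$.

At that time, in Frobenius norm,
$$W_{3:1}=(1-\xi)\Phi+O(\theta)+O_d(\epsilon),\qquad W_2=\tau_\xi N+O(\sqrt\theta),$$
where $N_{xy}=\operatorname{sign}\langle z_x,z'_y\rangle/d$ and $\|N\|_F=1$.

Each corner of the cube has frequency tending to $2^{-r}$. The singular values of $N$ therefore converge to those of the $2^r\times2^r$ matrix $2^{-r}\operatorname{Maj}(z\odot z')$. This is a convolution matrix, so its singular values are the numbers $|\widehat{\operatorname{Maj}}(J)|$ for $J\subseteq[r]$. This proves the two displayed conclusions of the theorem.

**The bounds on $M_r$.** We use the following facts from O'Donnell (2014, §5.3). Coefficients of even degree vanish. With $h=(r-1)/2$,
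$$|\widehat{\operatorname{Maj}}(J)|=\kappa\binom hi\Big/\binom{2h}{2i}\quad\text{for }|J|=2i+1,\qquad r\kappa^2\to\frac2\pi .$$
For each odd $j\le r$, the squared coefficients of degree $j$ sum to at least $cj^{-3/2}$.

(a) Degrees $1$ and $r$ have total squared weight $(r+1)\kappa^2\to2/\pi$. Since $\binom{2h}{2i}\ge\binom hi^2$, every other squared coefficient is at most $\kappa^2/h^2=O(r^{-3})$. Deleting $o(r^3)$ of these removes weight $o(1)$.

(b) Each odd degree $j\in[m,2m]$ has $\binom rj\ge\binom rm\ge2k$ coefficients of equal magnitude. At least half of its weight therefore survives the deletion. There are at least $m/2$ such degrees, so $M_r(k)^2\ge c'm^{-1/2}$. ∎
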